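# A short proof of stability for AIMD scheduling in distributed computing systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the AIMD (additive increase multiplicative decrease) scheduler of Vlahakis, Athanasopoulos and McLoone. Their main theorem states that its system matrix is Schur for any number of nodes, any nonnegative growth rates normalized to sum to one, and any backoff parameters in $(0,1)$. The original proof combines a symmetrization, an eigenvalue interlacing theorem and a determinant identity. We prove the full statement in a few lines from the definition of an eigenvalue: an unstable eigenvalue would make zero a convex combination of numbers with positive real part. We also shorten the proof of the companion theorem on resource allocation by completing a square. That theorem, as in the original, concerns nodes with positive growth rate and trajectories with positive cycle periods.

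## I. Introduction

A distributed computing system must divide a stream of requests among its nodes and decide how fast each node serves them. The AIMD algorithm, analysed for congestion avoidance in [1], suits the first task because it needs very little communication. In its classical form, the nodes back off when a capacity is reached, and convergence follows from the theory of positive matrices [2].

Vlahakis *et al.* in [3] let the nodes back off when a central queue becomes empty. The resulting matrix has negative entries, so that theory no longer applies directly. Their main result, [3, Theorem 2], is that the matrix is nevertheless Schur. The proof has three stages:

1) A diagonal similarity makes the matrix symmetric.
2) The interlacing theorem for symmetric rank-one perturbations [4], [5] locates all eigenvalues but one.
3) A determinant identity, combined with a product of interlacing inequalities, bounds the last eigenvalue.

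The similarity is defined only when every growth rate is positive, although the statement allows zero rates. Later work uses the same tools. Ren *et al.* in [6, Proposition 1] apply the theorem, the symmetrization and interlacing to a scheduler with two modes. The extension to varying workloads in [7] also rests, according to its abstract, on rank-one perturbations of symmetric matrices. We know of no earlier proof of the theorem by another route.

In this paper, we remove all three stages. We solve the eigenvector equation, add the normalization of the growth rates, and take a real part. No auxiliary theorem is needed, and zero growth rates are not a special case.

The ingredients are classical. Eliminating the eigenvector gives the *secular equation* of a rank-one perturbation [4], [5]. The real part that we compute is the Poisson kernel. Its positivity underlies the Carathéodory functions used for rank-one perturbations of unitary matrices, see, e.g., [8]. The final convexity step resembles the usual proof of the Gauss–Lucas theorem. Our contribution is the observation that the AIMD normalization puts the secular equation in a form where these ideas give stability at once.

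Sections II and III fix the notation and recall the model. Section IV proves the main theorem, and Section V proves the resource allocation theorem. Section VI gives an example, and Section VII concludes.

## II. Notation

Vectors are columns, $x'$ is the transpose of $x$ (without conjugation), and $\mathbf 1=(1,\ldots,1)$. For $\phi\in\mathbb C$, we write $\bar\phi$, $\operatorname{Re}\phi$ and $\operatorname{Im}\phi$ for the conjugate, real part and imaginary part. A square matrix is *Schur* if each of its complex eigenvalues has modulus less than one. For $\beta\in\mathbb R^n$, we set $B=\operatorname{diag}(\beta_1,\ldots,\beta_n)$ and $\beta_{\max}=\max_i\beta_i$.

## III. Definitions and Basic Assumptions

The model in this section is that of [3].

### A. Multi-queue system

Requests enter a batch queue at rate $\lambda$ and are passed on to $n$ nodes. Node $i$ admits requests at rate $u_i$, holds $w_i$ of them in a local queue, and serves them at rate $\gamma_i$. An *event* occurs whenever the batch queue empties. At each event, $u_i$ is multiplied by the *backoff parameter* $\beta_i$. It then rises linearly until the next event, with slope equal to the *growth rate* $\alpha_i$.

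**Assumption 1.**

- (A1) The arrival rate $\lambda$ is a positive constant.
- (A2) The growth rates are nonnegative and not all zero, and $0<\beta_i<1$ for all $i$.

### B. Event-driven model

Let $u_i(k)$ be the admission rate just before event $k$, and let the *cycle period* $T(k)$ be the time from event $k$ to event $k+1$. Admissions balance arrivals over a cycle, so

$$
u_i(k+1)=\beta_iu_i(k)+\alpha_iT(k),\qquad 
\lambda=\sum_{i=1}^n\Big(\beta_iu_i(k)+\frac{\alpha_i}{2}T(k)\Big). \tag{1}
$$

Put $U(k)=(u_1(k),\ldots,u_n(k))$, and let $a$ be the vector of normalized growth rates $a_i=\alpha_i/\sum_j\alpha_j$. Solving (1) for $T(k)$ gives

$$
T(k)=\frac{2(\lambda-\beta'U(k))}{\sum_j\alpha_j},\qquad 
U(k+1)=(B-2a\beta')U(k)+2\lambda a. \tag{2}
$$

## IV. AIMD Admission Control

The main result is [3, Theorem 2]. We include in the statement the bound by $\beta_{\max}$, which appears in the original proof.

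**Theorem 1.** *Let $a,\beta\in\mathbb R^n$ satisfy $\mathbf 1'a=1$, with $a_i\ge0$ and $0<\beta_i<1$ for all $i$. Then every eigenvalue $\phi$ of*

$$
\Phi=B-2a\beta'
$$

*satisfies $|\phi|\le\beta_{\max}$. In particular, $\Phi$ is Schur.*

*Proof.* Suppose that $\Phi x=\phi x$, with $0\ne x\in\mathbb C^n$ and $|\phi|>\beta_{\max}$. Row $i$ reads $(\phi-\beta_i)x_i=-2a_i\,\beta'x$. Thus $\beta'x\neq0$, since otherwise $x=0$. Scale $x$ so that $2\beta'x=-1$. Then $x_i=a_i/(\phi-\beta_i)$, and

$$
0=\mathbf 1'a+2\beta'x=\sum_{i=1}^n a_i\,\frac{\phi+\beta_i}{\phi-\beta_i}. \tag{3}
$$

This is impossible, because the right side is a convex combination of numbers with

$$
\operatorname{Re}\frac{\phi+\beta_i}{\phi-\beta_i}
=\operatorname{Re}\frac{(\phi+\beta_i)(\bar\phi-\beta_i)}{|\phi-\beta_i|^2}
=\frac{|\phi|^2-\beta_i^2}{|\phi-\beta_i|^2}>0. \qquad\blacksquare
$$

We record three further points, none of which is needed for the proof.

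1) *The scheduler converges.* Under Assumption 1, Theorem 1 shows that every solution of (2) tends to the unique equilibrium. Solving (1) at equilibrium yields

$$
u_i(k)\to\frac{\alpha_iT^*}{1-\beta_i},\qquad 
T(k)\to T^*=2\lambda\Big(\sum_{j=1}^n\alpha_j\frac{1+\beta_j}{1-\beta_j}\Big)^{-1}>0. \tag{4}
$$

2) *The bound is sharp.* If all $\beta_i$ equal $b$, then $\Phi a=-ba$.

3) *The spectrum is real.* This by-product of the symmetrization in [3] also follows from (3), whose derivation uses only that $\phi\ne\beta_i$ for all $i$. For nonreal $\phi$, the fractions in (3) have imaginary parts $-2\beta_i\operatorname{Im}\phi/|\phi-\beta_i|^2$. These are nonzero and of the same sign, so (3) cannot hold.

## V. Resource Allocation Control

Fix a node with $\alpha_i>0$. Its queue dynamics and the feedback law proposed in [3] are

$$
w_i(k+1)=w_i(k)+\Big(\beta_iu_i(k)+\frac{\alpha_i}{2}T(k)-\gamma_i(k)\Big)T(k), \tag{5}
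$$

$$
\gamma_i(k)=\beta_iu_i(k)+\sqrt{2\alpha_iw_i(k)}. \tag{6}
$$

The second result is [3, Theorem 3], which is proved there through convexity and derivative estimates. Like that proof, we take the cycle periods to be positive, as they must be for (2) to describe a physical trajectory.

**Theorem 2.** *Let Assumption 1 hold, and consider a solution of (2) with $T(k)>0$ for all $k$. Let $\alpha_i>0$, $w_i(0)\ge0$ and $\mathcal W_i(k)=[0,\frac{\alpha_i}{2}T(k)^2]$. Then (5)–(6) has the following properties.*

- *i.) $w_i(k)\ge0$ for all $k$.*
- *ii.) If $w_i(k)\in\mathcal W_i(k)$, then $w_i(k+1)\in\mathcal W_i(k)$.*
- *iii.) If $w_i(0)\notin\mathcal W_i(0)$, then $w_i(k^\star)\in\mathcal W_i(k^\star)$ for some $k^\star>0$. The first such index is the least $k$ with $T(0)+\cdots+T(k)\ge\sqrt{2w_i(0)/\alpha_i}$.*

*Proof.* i.) If $w_i(k)\ge0$, put $\tau(k)=\sqrt{2w_i(k)/\alpha_i}$. Then (5)–(6) becomes

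$$
w_i(k+1)=\frac{\alpha_i}{2}\big(\tau(k)-T(k)\big)^2\ge0 .
$$

Induction gives i.), together with

$$
\tau(k+1)=|\tau(k)-T(k)|. \tag{7}
$$

ii.) The condition $w_i(k)\in\mathcal W_i(k)$ means $0\le\tau(k)\le T(k)$. By (7), it implies $0\le\tau(k+1)\le T(k)$.

iii.) As long as $\tau(j)>T(j)$ for all $j<k$, (7) gives $\tau(k)=\tau(0)-\sum_{j<k}T(j)$. Hence $\tau(k)\le T(k)$ first holds at the least $k$ with $\sum_{j\le k}T(j)\ge\tau(0)$. Such a $k$ exists because $T(j)\to T^*>0$ by (4). It is positive because $\tau(0)>T(0)$. $\blacksquare$

The quantity $\tau(k)$ already appears in [3], as the tangency time used to design (6). The simplification comes from taking it as the state.

**Remark 1.** The sets $\mathcal W_i(k)$ vary with $k$, and the statement in [3] leaves their indexing implicit. Parts ii.) and iii.) use the indexing of the proof given there. Two stronger readings are false.

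- In ii.), one cannot conclude that $w_i(k+1)\in\mathcal W_i(k+1)$. This fails whenever $w_i(k)=0$ and $T(k+1)<T(k)$.
- In iii.), the index of the target set cannot be fixed in advance. Take $n=1$ and $\beta_1=0.1$, and choose $\lambda$ and the initial state so that $T^*=1$, $T(0)=0.1$ and $\tau(0)=0.6$. Then $T(k)=1-0.9(-0.1)^k$ and $\tau(1)=0.5$. By (7), $|\tau(k)-0.5|\le\sum_{j\ge1}|T(j)-1|=0.1$ for all $k\ge1$. The queue therefore never enters $\mathcal W_1(0)$.

## VI. Numerical Example

Consider three nodes with $\alpha=(1,1,0)$ and $\beta=(0.2,0.8,0.5)$. The similarity used in [3] is undefined here, since $\alpha_3=0$. We have $a=(0.5,0.5,0)$ and

$$
\Phi=\begin{bmatrix}0&-0.8&-0.5\\-0.2&0&-0.5\\0&0&0.5\end{bmatrix},
$$

with eigenvalues $-0.4$, $0.4$ and $0.5$. At $\phi=0.4$, the two fractions with nonzero weight in (3) are $3$ and $-3$, and they cancel. For $|\phi|>0.8$, both have positive real part and cannot cancel.

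Now let $\lambda=5.25$ and start at the equilibrium $U(0)=(1.25,5,0)$, so that $T(k)=1$ for all $k$. If $w_1(0)=6.125$, then (7) gives $\tau=3.5,\,2.5,\,1.5,\,0.5,\,0.5,\ldots$ The first queue enters $[0,0.5]$ at $k^\star=3$ and stays there, in agreement with Theorem 2.

## VII. Conclusion

We have proved the stability theorem of [3] under its stated hypotheses, including zero growth rates, from the single identity (3). The proof needs no symmetrization, interlacing or determinants, and it retains the sharp bound $\beta_{\max}$. For a node with positive growth rate and positive cycle periods, the resource allocation theorem reduces to the scalar recursion (7), which also gives the exact entry time. As in [3], the conclusions about the dynamics concern a constant workload and nodes without capacity limits.
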